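\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Entropic Circuits: The Price of Convex Hulls in Generic Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hilbert space, passing from a set to its convex hull increases Talagrand's $\gamma_2$ functional by at most a constant factor. Talagrand asked what happens in $2$-smooth Banach spaces, and it was recently shown that for $n$ points in $L_q$, $2<q<\infty$, the factor can be as large as $(\log n)^{1/4-1/(2q)}$. In this paper we determine the worst-case factor. It is $(\log n)^{1/2-1/q}$, up to constants that depend only on $q$. We also show that in every space of type $2$ the factor is $O(\sqrt{\log d})$ for sets of dimension $d$, and that the exponent $1/2$ is optimal for that class. Our type $2$ bound uses an analogue of the convex-hull rule of regret circuits. The upper bounds come from regularizers that gain value when well-separated points are mixed, and the lower bound comes from the strategy space of a sequential decision problem.
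\end{abstract}

\section{Introduction}

\emph{Generic chaining}~\citep{Talagrand21} measures the size of a set $K$ by a functional $\gamma_2(K)$, which bounds the expected supremum of every process with subgaussian increments on $K$. Many sets of interest are convex hulls of much smaller sets, so one would like to bound $\gamma_2(\co T)$ in terms of $T$. For a Banach space $X$ and $n\ge2$, let
\[
 C_X(n):=\sup_{\substack{T\subset X\\ 2\le|T|\le n}}\frac{\gamma_2(\co T)}{\gamma_2(T)},
 \qquad
 U_X(n):=\sup_{\substack{T\subset\{x:\|x\|\le1\}\\ |T|\le n}}\gamma_2(\co T).
\]
In Hilbert space, the majorizing measure theorem gives $C_X(n)=O(1)$ and $U_X(n)=O(\sqrt{\log n})$. \citet[Research Problem~2.11.3]{Talagrand21} asked whether these two bounds hold in every $2$-smooth space.

\citet{Zhang26} recently showed that both fail in $L_q$ for $2<q<\infty$, by a factor of at least $(\log n)^{1/4-1/(2q)}$. This leaves the question of what the correct bounds are. The standard upper bound combines Dudley's entropy sum with Maurey's empirical method~\citep{Pisier81,Carl85}, and gives $U_X(n)=O((\log n)^{3/2})$ in any space of type $2$. These results place the exponent of $U_{L_q}(n)$ between $3/4-1/(2q)$ and $3/2$.

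In this paper we close the gap. For $2<q<\infty$ we prove that
\begin{equation}\label{eq:main}
 C_{L_q}(n)=\Theta_q\big((\log n)^{1/2-1/q}\big),
 \qquad
 U_{L_q}(n)=\Theta_q\big((\log n)^{1-1/q}\big)
\end{equation}
(Theorem~\ref{thm:Lq}). We also prove that in every space of type $2$, and hence in every $2$-smooth space, a finite set of dimension $d$ satisfies $\gamma_2(\co T)=O(\sqrt{\log 2d})\,\gamma_2(T)$ (Theorem~\ref{thm:type2}). Letting $q$ grow in~\eqref{eq:main} shows that no smaller power of the logarithm works for all such spaces.

Our construction for spaces of type $2$ parallels the \emph{regret circuits} of \citet{Farina19}. They obtain a regret minimizer for a convex hull by mixing the outputs of regret minimizers for its parts, and the resulting regret is at most the regret of the mixer plus the \emph{largest} regret among the parts. Along a tree, this rule produces a maximum over branches of a sum along the branch. The functional $\gamma_2(T)$ has exactly that form, but the circuit operates on all of $\co T$. We show how to get back from such a circuit to a chaining of $\co T$. For the sharp bound in $L_q$ we add a spectral term to the Shannon entropy. For the lower bound we use a \emph{treeplex}, the kind of set that regret circuits were designed for.

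Several of our tools are classical. The construction in Section~\ref{sec:partition} is a version of Talagrand's partitioning scheme, and penalty functions were used to control chaining functionals by \citet{vanHandel18a,vanHandel18b}. Entropies composed along a tree are familiar from equilibrium computation~\citep{Hoda10}. Our sampling steps refine Maurey's method, and the Gaussian noise in Section~\ref{sec:message} plays the role of the dual Sudakov inequality~\citep{Pajor86}. Comparing packings with mutual information is standard in statistics~\citep{Yang99}, and \citet{Liu25} treats chaining itself in information-theoretic terms.

\section{Generic Chaining}

All spaces are real, and logarithms are natural unless a base is shown. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. In Section~\ref{sec:Lq}, the constant may depend on $q$.

\begin{definition}[Chaining functional]
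Let $K$ be a set with a pseudometric. An \emph{admissible sequence} is a sequence $(\cA_k)_{k\ge0}$ of successively finer partitions of $K$ with $|\cA_0|=1$ and $|\cA_k|\le2^{2^k}$. Writing $A_k(x)$ for the cell of $\cA_k$ that contains $x$,
\[
 \gamma_2(K):=\inf_{(\cA_k)}\ \sup_{x\in K}\ \sum_{k\ge0}2^{k/2}\diam A_k(x).
\]
\end{definition}

The functional does not increase when we pass to a subset, or to the image under a $1$-Lipschitz map. For a finite set, $\diam T\le\gamma_2(T)\lesssim\sqrt{\log|T|}\,\diam T$. For pseudometrics $d_1,\dots,d_m$ on one set we have
\begin{equation}\label{eq:sum}
 \gamma_2(K,d_1+\dots+d_m)\lesssim\sum_{i=1}^m i\,\gamma_2(K,d_i).
\end{equation}
To see this, delay an admissible sequence for $d_i$ by $s_i:=1+\lceil2\log_2i\rceil$ levels, which multiplies its value by $O(2^{s_i/2})=O(i)$. Since $\sum_i2^{-s_i}\le1$, the common refinement of the delayed sequences is admissible.

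We will use the Hilbert space result once, in Section~\ref{sec:transfer}.

\begin{theorem}[{\citealp[Theorem~2.11.1]{Talagrand21}}]\label{thm:hilbert}
Every finite subset $T$ of a Hilbert space satisfies $\gamma_2(\co T)\lesssim\gamma_2(T)$.
\end{theorem}

\subsection{Separation and Information}

We use three standard facts about mutual information~\citep{Cover06}. First, $I(x;Z)\le\E\KL(P_{Z|x}\,\|\,P')$ for every fixed law $P'$. Second, information is subadditive over messages that are independent given $x$. Third, a real variable $\xi$ observed in independent Gaussian noise of variance $v$ conveys at most $\frac12\log(1+\E\xi^2/v)$.

Let $N\ge1$, and let $x$ be uniform on at least $2^{8N-1}$ points that are pairwise at distance at least $a$. An estimate with error less than $a/2$ identifies $x$. If this happens with probability at least $3/4$, Fano's inequality shows that the information used is at least $\frac34(8N-1)\log2-\log2>2N$. We record the conclusion.

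\begin{lemma}\label{lem:fano}
Let $x$ be as above, and let $\hat x$ be a function of a message $Z$ with $I(x;Z)\le2N$. Then $\Pr(\|\hat x-x\|\ge a/2)>1/4$. In particular, $a\le8\,\E\|\hat x-x\|$.
\end{lemma}

\subsection{From Potentials to Partitions}\label{sec:partition}

Let $Q$ be a convex set, and let $x:Q\to X$ be an affine map whose image $K$ is bounded and has dimension at most $d$, where $d\ge1$. Set
\[
 L:=\lceil\log_2 2d\rceil,\qquad M_k:=2^{8\cdot2^k}.
\]
A \emph{$k$-packing of width $a>0$} is a list of $M_k$ points of $Q$ whose images are pairwise at distance at least $a$. Suppose that we have bounded functions $\Phi_0\ge\dots\ge\Phi_L\ge0$ on $Q$ that gain value when a packing is mixed. That is, for every $k<L$ and every $k$-packing $(\nu^l)$ of width $a$ with mean $\bar\nu$,
\begin{equation}\label{eq:mixing}
 \Phi_k(\bar\nu)\ \ge\ \avg_l\Phi_{k+1}(\nu^l)+2^{k/2}a.
\end{equation}
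We show that this bounds $\gamma_2(K)$. Assume $\diam K>0$, and give $Q$ the pseudometric $\|x(\nu)-x(\nu')\|$, whose closed balls are convex. Put $\Phi_k:=0$ for $k>L$, and $F_k(G):=\sup_{\co G}\Phi_k$ for nonempty $G\subseteq Q$.

\paragraph{The partitions.}
We build partitions $\cB_k$ of $Q$ in which each cell has a \emph{radius} $\rho$ and diameter at most $2\rho$. The only cell of $\cB_0$ has radius $\diam K$. To split a cell $B\in\cB_k$ of radius $\rho$, set $E_1:=B$ and repeat the following while $E_l\neq\emptyset$.
\begin{itemize}
\item Choose $t_l\in E_l$ so that $G_l:=E_l\cap\Ball(t_l,\rho/16)$ maximizes $F_{k+1}(G_l)$, up to an additive error $2^{k/2}\rho/16$.
\item If $l<M_k$, make $E_l\cap\Ball(t_l,\rho/4)$ a cell of radius $\rho/4$, and let $E_{l+1}$ be the rest of $E_l$.
\item If $l=M_k$, make $E_l$ a cell of radius $\rho$ and stop. We say that its points \emph{stall} at level $k$.
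\end{itemize}

Suppose that $\nu$ stalls. The points $t_l$ are more than $\rho/4$ apart in a set of diameter at most $2\rho$. Comparing volumes gives $M_k\le17^d$, so $k<L$. Any choice of one point from each $\co G_l$ is a $k$-packing of width $\rho/8$. Also, $\nu$ was a candidate for every $t_l$. Hence \eqref{eq:mixing} gives
\begin{equation}\label{eq:stall}
 F_k(B)\ \ge\ \min_lF_{k+1}(G_l)+\frac{2^{k/2}\rho}8
 \ \ge\ F_{k+1}\big(E_{M_k}\cap\Ball(\nu,\rho/16)\big)+\frac{2^{k/2}\rho}{16}.
\end{equation}

\paragraph{Summing along a branch.}
Fix $\nu\in Q$. Let $\rho_k$ be the radius of its cell $B_k\in\cB_k$, and put $b_k:=2^{k/2}\rho_k$ and $f_k:=F_k(B_k)$. The sequence $f_k$ is nonnegative and nonincreasing. If $\rho_{k'}\le\rho_k/64$, then $B_{k'}\subseteq B_{k+1}\cap\Ball(\nu,\rho_k/16)$. So at a stall, \eqref{eq:stall} gives $b_k\le16f_k$, and also $b_k\le16(f_k-f_{k'})$ for every such $k'$.

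Consider the levels up to any finite horizon. The stalls with a given radius contribute at most $4$ times the last of them. Group these last stalls by $\log_4(\rho_0/\rho_k)$ modulo $3$. Within a group, the bounds telescope to at most $16f_0$. Thus the sum of $b_k$ over all stalls is at most $192f_0$. We have $b_{k+1}=\sqrt2\,b_k$ after a stall, and $b_{k+1}\le b_k/2$ otherwise. Therefore $\sum_kb_k\lesssim b_0+f_0$.

Finally, $|\cB_k|\le\prod_{i<k}M_i\le2^{2^{k+3}}$, so the sequence becomes admissible after a delay of three levels. Formally:

\begin{lemma}\label{lem:partition}
If \eqref{eq:mixing} holds, then $\gamma_2(K)\lesssim\sup_Q\Phi_0+\diam K$.
\end{lemma}

\section{Entropic Circuits}

Consider the Hedge algorithm with learning rate $1/W$ on $m$ points of diameter $D$, facing linear losses of norm at most one. Its regret guarantee has two parts: the range $W\log m$ of its regularizer, and a variance term of order $D^2/W$ per round. We will not need to run the algorithm. We keep only the data behind its guarantee, and compose those.

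\begin{definition}[Entropic circuit]
An \emph{entropic circuit} of weight $W\ge0$ for a compact convex set $K\subset X$ consists of a base point $x_0\in K$, finitely many vectors $u_j\in X$, and a compact convex set $Q$ of nonnegative vectors $\nu$ with $|\nu|:=\sum_j\nu_j\le W$, such that
\[
 x(\nu):=x_0+\sum_j\nu_ju_j
\]
maps $Q$ onto $K$. Its \emph{potential} and \emph{variance} are
\[
 \Phi(\nu):=\sum_j\nu_j\log\frac W{\nu_j},\qquad V(\nu):=\sum_j\nu_j\|u_j\|^2,
\]
and its \emph{cost} is $\max_Q(\Phi+V)$.
\end{definition}

Terms with $\nu_j=0$ count as zero, and both $\Phi$ and $V$ are nonnegative. A single point has a circuit with no vectors, of weight and cost zero.

\subsection{Convex Hull}

In this subsection we combine circuits for $K_1,\dots,K_m$ into a circuit for $K:=\co\{K_1,\dots,K_m\}$. Let the $i$-th circuit have weight $W_i$, cost $\Gamma_i$ and base point $x_{0,i}$. Let $D:=\diam K$, and take any $W>0$ with $\max_iW_i\le3W/4$.

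Choose $x_0\in K$. We keep all vectors of the given circuits, and add the $m$ \emph{mixer} vectors $4(x_{0,i}-x_0)/W$. Let $Q$ consist of all
\[
 \nu=\Big(\lambda_1\nu^1,\ \dots,\ \lambda_m\nu^m,\ \frac W4\lambda\Big),\qquad \lambda\in\Delta^m,\quad\nu^i\in Q_i,
\]
where $\Delta^m$ is the probability simplex. This set is compact and convex, and $|\nu|\le W$. Moreover $x(\nu)=\sum_i\lambda_ix_i(\nu^i)$, which ranges over $K$. Expanding the potential,
\begin{align*}
 \Phi(\nu)&=\sum_i\lambda_i\Big(\Phi_i(\nu^i)+|\nu^i|\log\frac W{W_i}\Big)
 +\sum_i\Big(|\nu^i|+\frac W4\Big)\lambda_i\log\frac1{\lambda_i}+\frac W4\log4\\
 &\le\sum_i\lambda_i\Phi_i(\nu^i)+W(1+\log m),
\end{align*}
where we used $W_i\log(W/W_i)\le W/e$. Similarly, $V(\nu)\le\sum_i\lambda_iV_i(\nu^i)+4D^2/W$. Hence the new cost $\Gamma$ satisfies
\begin{equation}\label{eq:hull}
 \Gamma\ \le\ \Big(W(1+\log m)+\frac{4D^2}W\Big)+\max_i\Gamma_i.
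\end{equation}
This is the counterpart of the convex-hull rule of \citet{Farina19}, with the guarantee of the mixer in parentheses. The given circuits enter only through their weights and costs.

\subsection{Trees of Convex Hulls}

Let $T$ be finite, and take an admissible sequence of value at most $2\gamma_2(T)$. We may assume that it ends in singletons. The convex hull of a cell $A\in\cA_k$ is the convex hull of the convex hulls of its children, of which there are at most $2^{2^{k+1}}$.

Give $A$ the weight $W_A:=2^{-k/2}\diam A$. A child has weight at most $W_A/\sqrt2\le3W_A/4$, so we can apply \eqref{eq:hull} from the leaves upward. The mixer at a cell that is not a singleton contributes at most $7\cdot2^{k/2}\diam A$. Summing along each branch gives the following.

\begin{lemma}\label{lem:tree}
For every finite subset $T$ of a normed space, $\co T$ has an entropic circuit of cost at most $14\,\gamma_2(T)$.
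\end{lemma}

\section{Application: Spaces of Type 2}\label{sec:type2}

A space $X$ has \emph{type $2$} with constant $\tau\ge1$ if $\E\|\sum_i\varepsilon_ix_i\|^2\le\tau^2\sum_i\|x_i\|^2$ for all finite sequences $(x_i)$, where the $\varepsilon_i$ are independent uniform signs. Every $2$-smooth space has type $2$. By symmetrization, independent centered vectors in such a space satisfy $\E\|\sum_iY_i\|^2\le4\tau^2\sum_i\E\|Y_i\|^2$.

We now show that in these spaces the potential of any entropic circuit can be used in Lemma~\ref{lem:partition}. Consider a circuit of cost $\Gamma>0$ for $K$, and a $k$-packing $(\nu^l)$ of width $a$ with mean $\bar\nu$. The gain from mixing is
\[
 J:=\Phi(\bar\nu)-\avg_l\Phi(\nu^l)=\avg_l\sum_j\nu^l_j\log\frac{\nu^l_j}{\bar\nu_j}.
\]
Put $\beta:=64\tau^2\Gamma/a^2$. Draw $l$ uniformly, and then draw independent Poisson variables $Z_j$ with means $\beta\nu^l_j$. The estimate $\hat x:=x_0+\beta^{-1}\sum_jZ_ju_j$ satisfies
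\[
 \E\|\hat x-x(\nu^l)\|^2\le\frac{4\tau^2\max_QV}\beta\le\frac{a^2}{16}.
\]
So its error is at least $a/2$ with probability at most $1/4$, and Lemma~\ref{lem:fano} gives $I(l;Z)>2^k$. On the other hand, comparison with independent Poisson variables of means $\beta\bar\nu_j$ gives $I(l;Z)\le\beta J$. Combining the two,
\[
 2^{k/2}a\le8\tau\sqrt{\Gamma J}\le4\tau\Big(\sqrt L\,J+\frac\Gamma{\sqrt L}\Big).
\]
In other words, the functions $\Phi_k:=4\tau\big(\sqrt L\,\Phi+(L-k)\Gamma/\sqrt L\big)$ satisfy \eqref{eq:mixing}. Lemma~\ref{lem:partition} yields $\gamma_2(K)\lesssim\tau\sqrt L\,\Gamma+\diam K$. We apply this to the circuit of Lemma~\ref{lem:tree}.

\begin{theorem}\label{thm:type2}
Let $X$ have type $2$ with constant $\tau$, and let $T\subset X$ be a finite set whose affine hull has dimension $d\ge1$. Then
\[
 \gamma_2(\co T)\lesssim\tau\sqrt{\log2d}\;\gamma_2(T).
\]
In particular, $C_X(n)\lesssim\tau\sqrt{\log n}$ and $U_X(n)\lesssim\tau\log n$.
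\end{theorem}

\section{Application: A Lower Bound from a Treeplex}

Consider a decision problem with $L\ge3$ stages, in which a player alternately chooses a bit and observes a uniformly random bit. A \emph{play} is a binary string $(a_0,b_1,a_1,\dots,b_{L-1},a_{L-1})$. For $0\le k<L$, let \emph{block $k$} be the Euclidean space with one coordinate for each prefix $(a_0,b_1,\dots,b_k,a_k)$.

We work in the $\ell_q$-sum of these blocks. It embeds isometrically in $L_q[0,1]$: give each block its own interval, and map its coordinates to suitably scaled independent Gaussian variables on that interval. Represent a play by the vector that has a $1$ at its prefix in every block and is zero elsewhere. The set $T$ of these vectors has at most $4^L$ elements, each of norm $L^{1/q}$. So
\begin{equation}\label{eq:plays}
 \gamma_2(T)\lesssim L^{1/2+1/q}.
\end{equation}

A pure strategy is a list $\sigma=(\sigma_0,\dots,\sigma_{L-1})$, where $\sigma_k:\{0,1\}^k\to\{0,1\}$ selects $a_k$ from the observations so far. Let $x_\sigma\in\co T$ be the average of the plays that $\sigma$ generates. These points are the vertices of the player's treeplex, scaled by the probabilities of the observations. Block $k$ of $x_\sigma$ has one entry $2^{-k}$ for each observation history. If $\sigma_k$ and $\sigma'_k$ differ on $h$ histories, then
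\begin{equation}\label{eq:hamming}
 \|x_\sigma-x_{\sigma'}\|\ge2^{-k}\sqrt{2h},
\end{equation}
whatever the strategies do at the other stages.

Fix an admissible sequence for $\co T$, draw $\sigma$ uniformly, and let $2\le k<L$. By \eqref{eq:hamming}, a cell of diameter at most $2^{-k/2}/2$ confines $\sigma_k$ to a Hamming ball of radius $2^k/8$. By Hoeffding's inequality, such a ball has probability at most $\exp(-9\cdot2^k/32)$. Hence
\[
 \Pr\Big(\diam A_{k-2}(x_\sigma)\le\tfrac12\,2^{-k/2}\Big)\le2^{2^{k-2}}e^{-9\cdot2^k/32}\le\frac23.
\]
It follows that $\E\big[2^{(k-2)/2}\diam A_{k-2}(x_\sigma)\big]\ge1/12$. Summing over $k$,
\[
 \gamma_2(\co T)\ge\frac{L-2}{12}.
\]
We take $L=\lfloor\log_4n\rfloor$, and either divide by \eqref{eq:plays} or rescale $T$ to the unit ball. For $n<64$, a two-point set suffices.

\begin{theorem}\label{thm:lower}
For $2\le q<\infty$ and $X=L_q[0,1]$, we have $C_X(n)\gtrsim(\log n)^{1/2-1/q}$ and $U_X(n)\gtrsim(\log n)^{1-1/q}$.
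\end{theorem}

Every finite-dimensional subspace of an $L_q$ space embeds in some $\ell_q^m$ with distortion at most $2$. If $X$ is infinite-dimensional and the infimum of its cotypes is $q<\infty$, then $X$ contains every $\ell_q^m$ with distortion at most $2$~\citep{Maurey76}. So Theorem~\ref{thm:lower} holds for every such $X$, including $\ell_q$.

\section{Application: The Exact Order in $L_q$}\label{sec:Lq}

In Section~\ref{sec:type2} we paid for the full variance of the circuit at each of the $L$ scales. To match Theorem~\ref{thm:lower}, different scales must share the variance. In this section we arrange that by adding a second term to the potential.

Fix $2<q<\infty$ and $n\ge2$, and put
\[
 R:=1+\log n,\qquad s:=2q,\qquad \alpha:=\frac1{2s}.
\]
We first treat bounded functions. Let $\Omega$ be a finite set with a positive measure, and let $v_1,\dots,v_n$ satisfy $\|v_i\|_\infty\le1$ and $\|v_i\|_2\le1$. We measure distances in the norm
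\[
 \|y\|_Y:=\inf\big\{\|y_0\|_\infty+R^{1/s}\|y_1\|_s\ :\ y=y_0+y_1\big\}.
\]
Sections~\ref{sec:message} and~\ref{sec:spectral} show that $\co\{v_1,\dots,v_n\}$ has $\gamma_2$ functional $O(R)$ in this norm. Sections~\ref{sec:transfer} and~\ref{sec:minkowski} deduce the result for $L_q$.

We use a single mixer, that is, $Q=\Delta^n$ with the map $p\mapsto y_p:=\sum_ip_iv_i$. Its potential is the Shannon entropy $H(p)$. We write $\mu_1(p)\ge\mu_2(p)\ge\dots\ge0$ for the eigenvalues of the operator $\sum_ip_i\,v_i\otimes v_i$ on $L_2(\Omega)$. They sum to at most $1$.

\subsection{A Message in Two Parts}\label{sec:message}

Let $N:=2^k\ge R^2$, and let $(p^l)$ be a $k$-packing of width $a$ with mean $\pi$. Let $\mu_j:=\mu_j(\pi)$, with orthonormal eigenfunctions $\phi_j$. Define
\[
 J:=H(\pi)-\avg_lH(p^l),\qquad
 w_j:=\min\Big\{\frac jN,\frac Nj\Big\}^{\alpha},\qquad
 \Lambda:=\sum_jw_j\mu_j.
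\]
Thus $\Lambda$ measures the part of the spectrum that has rank near $N$. It is positive because $a>0$. Our goal in this subsection is to prove
\begin{equation}\label{eq:onestep}
 a\sqrt N\lesssim1+J+\sqrt{R\Lambda}.
\end{equation}

Put $r:=2J+2$. Since $a\le2$, we may assume that $N\ge2r$. Since $J=\avg_l\KL(p^l\|\pi)$, at least half of the $p^l$ satisfy $\KL(p^l\|\pi)\le2J$. Let $p$ be uniform among these. We will construct a message about $p$ with information at most $2N$, from which a decoder who knows the packing can estimate $y_p$.

\paragraph{Levels and cutoffs.}
Give each index $i$ in the support of $p$ the \emph{level} $t(i):=\max\{1,\lceil\log(p_i/\pi_i)\rceil\}$. The negative terms of $\sum_ip_i\log(p_i/\pi_i)$ sum to at least $-1/e$, so
\begin{equation}\label{eq:levels}
 \sum_ip_i\,t(i)\le1+\KL(p\|\pi)+1/e\le r.
\end{equation}
The function $f:=\Lambda^{-1}\sum_jw_j\mu_j\phi_j^2$ is a probability density on $\Omega$. Put $t_*:=\lfloor\log R\rfloor$. Let the \emph{cutoff} $z(\omega)$ be the largest integer $z\in[1,t_*]$ with $f(\omega)\le Re^{-12z}$, or $0$ if there is none. The decoder knows the cutoffs. With $\Omega_t:=\{\omega:z(\omega)\ge t\}$, we have
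\begin{equation}\label{eq:split}
 y_p(\omega)=\sum_{i:\,t(i)>z(\omega)}p_iv_i(\omega)+\sum_{t=1}^{t_*}\one_{\Omega_t}(\omega)\,y^t(\omega),
 \qquad y^t:=\sum_{i:\,t(i)=t}p_iv_i.
\end{equation}
We transmit the first sum by sampling, and the second in Gaussian noise.

\paragraph{The part above the cutoff.}
Let $m:=\lfloor N/(2r)\rfloor\ge N/(4r)$. Send $m$ independent pairs $(i,t(i))$ with $i\sim p$. Comparing each pair with the law $\pi_i2^{-t}$, $t\ge1$, and using \eqref{eq:levels}, we see that the information is at most $2rm\le N$.

The decoder averages $v_i(\omega)\one\{t(i)>z(\omega)\}$ over the sample. Condition on $p$. Let $\delta(\omega)$ be the error of this average, and let $\sigma^2(\omega)$ be the second moment of one term. Then
\[
 \sigma^2\le1,\qquad \sigma^2\le\frac r{z+1},\qquad \int\sigma^2\le1,
\]
where the middle bound follows from \eqref{eq:levels}. Fix $\omega$, and set
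\[
 \theta:=\frac{(z+1)\sqrt N}{4r},\qquad b:=\frac{52r}{\sqrt N},\qquad\text{so that}\quad\theta b=13(z+1).
\]
Since $z+1\le R\le\sqrt N$, we have $\theta\le m$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives
\[
 \E\cosh(\theta\delta)\le\exp\frac{\theta^2\sigma^2}m,
 \qquad\text{where}\quad
 \frac{\theta^2\sigma^2}m\le\frac{(z+1)^2\sigma^2}{4r}\le\frac{z+1}4.
\]
Because $\theta b\ge1$, we also have $(|\delta|-b)_+^s\lesssim b^se^{-\theta b}(\cosh(\theta\delta)-1)$. Using $e^x-1\le xe^x$,
\[
 \E(|\delta|-b)_+^s\lesssim b^se^{-13(z+1)}(z+1)^2\sigma^2e^{(z+1)/4}\lesssim b^s\sigma^2e^{-12(z+1)}.
\]
Where $z<t_*$, the definition of the cutoff gives $e^{-12(z+1)}<f/R$. Where $z=t_*$, we have $e^{-12(z+1)}\le1/R$. In both cases $\sigma^2e^{-12(z+1)}\le(f+\sigma^2)/R$, whose integral is at most $2/R$. Consequently,
\begin{equation}\label{eq:heavy}
 \E\|\delta\|_Y\le b+R^{1/s}\,\E\big\|(|\delta|-b)_+\big\|_s\lesssim\frac r{\sqrt N}.
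\end{equation}

\paragraph{The part below the cutoff.}
Fix $t\in[1,t_*]$. We have $y^t=\sum_i\pi_ig_iv_i$ with $g_i:=(p_i/\pi_i)\one\{t(i)=t\}$, and $\sum_i\pi_ig_i^2\le e^t$. The map $g\mapsto\sum_i\pi_ig_iv_i$ from $L_2(\pi)$ to $L_2(\Omega)$ has singular values $\sqrt{\mu_j}$ and left singular vectors $\phi_j$. Hence
\[
 y^t=e^{t/2}\sum_j\xi_j\sqrt{\mu_j}\,\phi_j\qquad\text{with}\quad\sum_j\xi_j^2\le1.
\]
Put $N_t:=2^{-t}N$. Send each $\xi_j$ in independent Gaussian noise of variance $\min\{1,j/N_t\}/N_t$. The information is at most
\[
 \frac12\sum_j\log\Big(1+\frac{N_t\,\E\xi_j^2}{\min\{1,j/N_t\}}\Big)
 \le\frac12\sum_{j\le N_t}\log\frac{N_t}j+\frac{N_t}2\sum_j\E\xi_j^2\le N_t.
\]

To decode, split the indices into $I_0:=\{j\le N\}$ and $I_h:=\{2^{h-1}N<j\le2^hN\}$ for $h\ge1$. Write
\[
 S_h:=\sum_{j\in I_h}\xi_j\sqrt{\mu_j}\,\phi_j,\qquad
 |y|_u:=\Big(R\int_{\Omega_t}|y|^u\Big)^{1/u},\qquad
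 \epsilon:=\sqrt{\frac{R\Lambda}N}.
\]
The decoder sees $S_h+G_h$, where $G_h$ is a centered Gaussian function. For $j\in I_h$, the noise variance is at most $4^t\min\{1,j/N\}/N\le4^t2^{\alpha h}w_j/N$. So $G_h(\omega)$ has variance at most $4^t2^{\alpha h}\Lambda f(\omega)/N$. On $\Omega_t$ we have $f\le Re^{-12t}$, and hence $|\sqrt f|_u\le\sqrt R\,e^{-3t}$ for $u\ge4$. Gaussian moment bounds now give
\begin{equation}\label{eq:noise}
 \E|G_h|_u\lesssim2^{\alpha h/2}e^{-2t}\epsilon\qquad\text{for }u\in\{s,2s\}.
\end{equation}
For $h=0$ the decoder uses the observation as it is.

For $h\ge1$ the signal itself is small. Each of the $2^{h-2}N$ indices $j\in(2^{h-2}N,2^{h-1}N]$ has $w_j\ge2^{-\alpha h}$, and has an eigenvalue at least as large as those in $I_h$. Thus $\max_{j\in I_h}\mu_j\le4\cdot2^{(\alpha-1)h}\Lambda/N$, and
\begin{equation}\label{eq:signal}
 |S_h|_2\le2\cdot2^{(\alpha-1)h/2}\epsilon.
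\end{equation}
Among the functions on $\Omega_t$ that satisfy the bound \eqref{eq:signal}, the decoder picks the one nearest to $S_h+G_h$ in $|\cdot|_{2s}$. The error $D_h$ has $|D_h|_2\le4\cdot2^{(\alpha-1)h/2}\epsilon$ and $|D_h|_{2s}\le2|G_h|_{2s}$. Let $\eta:=1/(s-1)$, so that $\alpha<\eta\le1/3$. By the inequalities of H\"older and Jensen, and by \eqref{eq:noise},
\[
 \E|D_h|_s\le\E\big[|D_h|_2^{\eta}\,|D_h|_{2s}^{1-\eta}\big]\lesssim2^{(\alpha-\eta)h/2}e^{-4t/3}\epsilon.
\]
This is summable over $h$. Since $\|\one_{\Omega_t}y\|_Y\le|y|_s$, the decoder recovers $\one_{\Omega_t}y^t$ with expected error $\lesssim e^{t/2}e^{-4t/3}\epsilon$. Summing over $t$, it recovers the second sum in \eqref{eq:split} with expected error $\lesssim\epsilon$.

\paragraph{Combining the parts.}
The messages are independent given $p$, so their total information is at most $N+\sum_tN_t\le2N$. By \eqref{eq:heavy}, the total expected error is $\lesssim r/\sqrt N+\epsilon$. Lemma~\ref{lem:fano} bounds $a$ by eight times this error. Formally:

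\begin{lemma}\label{lem:onestep}
If $N=2^k\ge R^2$, then every $k$-packing of width $a$ in the norm $Y$ satisfies \eqref{eq:onestep}.
\end{lemma}

\subsection{A Spectral Potential}\label{sec:spectral}

The entropy pays for the term $J$ in \eqref{eq:onestep}. To pay for $\Lambda$, we introduce
\[
 \Psi_k(p):=\sum_j\mu_j(p)\,\psi(j/2^k),\qquad \psi(x):=\frac{x^\alpha}{1+x^\alpha},
\]
which takes values in $[0,1]$. Since $\psi$ is increasing, $\Psi_k$ is a nonnegative combination of the tail sums $\sum_{j>h}\mu_j(p)$. Each tail sum is the minimum of $\sum_ip_i\operatorname{dist}_{L_2}(v_i,E)^2$ over subspaces $E$ of dimension at most $h$. Hence $\Psi_k$ is concave. Furthermore,
\[
 \psi(x)-\psi(x/2)\ge(1-2^{-\alpha})\frac{x^\alpha}{(1+x^\alpha)^2}\gtrsim\min\{x,1/x\}^\alpha.
\]
For a $k$-packing $(p^l)$ with mean $\pi$, these two observations give
\[
 \Psi_k(\pi)-\avg_l\Psi_{k+1}(p^l)\ge\Psi_k(\pi)-\Psi_{k+1}(\pi)\gtrsim\Lambda.
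\]

Take $d=n$, so that $L\lesssim R$. Put $c_k:=2^{k/2}$ if $2^k<R^2$, and $c_k:=1$ otherwise. For a sufficiently large constant $C_q$, the functions
\[
 \Phi_k(p):=C_q\Big(H(p)+R\,\Psi_k(p)+\sum_{k\le j<L}c_j\Big)
\]
satisfy \eqref{eq:mixing}. For $2^k<R^2$ this holds because $a\le2$. For $2^k\ge R^2$ it follows from Lemma~\ref{lem:onestep} and $\sqrt{R\Lambda}\le1+R\Lambda$. Since $\Phi_0\lesssim R$, Lemma~\ref{lem:partition} gives
\begin{equation}\label{eq:Y}
 \gamma_2\big(\co\{v_1,\dots,v_n\},\|\cdot\|_Y\big)\lesssim R.
\end{equation}

\subsection{Affine Transformation}\label{sec:transfer}

We now pass from bounded functions to points $u_1,\dots,u_n$ in the unit ball of $L_q$. At the price of a factor $2$, we may assume that they lie in the unit ball of some $\ell_q^m$.

We separate the entries by magnitude. Let $\Omega$ consist of pairs $(j,h)$, where $1\le j\le m$ and $h$ ranges over a sufficiently large finite set of integers. Give $(j,h)$ the mass $2^{(h-1)q}$, and define
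\[
 v_i(j,h):=2^{-h}u_i(j)\,\one\{2^{h-1}<|u_i(j)|\le2^h\},\qquad (Py)(j):=\sum_h2^hy(j,h).
\]
Then $Pv_i=u_i$, $\|v_i\|_\infty\le1$, and $\|v_i\|_2^2\le\|u_i\|_q^q\le1$. We claim that every function $y$ on $\Omega$ satisfies
\begin{equation}\label{eq:transfer}
 \|Py\|_q\lesssim R^{-1/q}\big(\sqrt R\,\|y\|_2+\|y\|_Y\big).
\end{equation}

By homogeneity, assume that the term in parentheses equals $1$. Then $\int y^2\le1/R$, and $y=y_0+y_1$ with $\|y_0\|_\infty\le1$ and $\int|y_1|^s\le1/R$. Where $|y|\le2$ we have $|y|^s\le2^{s-2}y^2$, and elsewhere $|y|\le2|y_1|$. So $\int|y|^s\lesssim1/R$ as well. Therefore the numbers
\[
 \zeta_j:=\Big(\sum_h2^{hq}\big(y(j,h)^2+|y(j,h)|^s\big)\Big)^{1/q}
\]
satisfy $\sum_j\zeta_j^q\lesssim1/R$. Since $s=2q$, we have $|y(j,h)|\le\min\{(2^{-h}\zeta_j)^{q/2},(2^{-h}\zeta_j)^{1/2}\}$. If $\zeta_j>0$, this gives
\[
 |(Py)(j)|\le\zeta_j\sum_{h\in\mathbb Z}\min\big\{(2^{-h}\zeta_j)^{q/2-1},\,(2^{-h}\zeta_j)^{-1/2}\big\}\lesssim\zeta_j,
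\]
where the sum decays geometrically on both sides because $q>2$. If $\zeta_j=0$, then $(Py)(j)=0$. This proves \eqref{eq:transfer}.

By Theorem~\ref{thm:hilbert}, $\gamma_2(\co\{v_1,\dots,v_n\},\|\cdot\|_2)\lesssim\sqrt R$. Combining this with \eqref{eq:sum}, \eqref{eq:Y} and \eqref{eq:transfer}, we conclude that
\begin{equation}\label{eq:ball}
 \gamma_2\big(\co\{u_1,\dots,u_n\},\|\cdot\|_q\big)\lesssim(\log n)^{1-1/q}.
\end{equation}

\subsection{Minkowski Sum}\label{sec:minkowski}

Finally, let $T\subset L_q$ be any set with $2\le|T|\le n$. Let $k_*$ be the least positive integer with $2^{2^{k_*}}\ge n$. Take an admissible sequence of value at most $2\gamma_2(T)$ in which $\cA_{k_*}$ consists of singletons, and choose one point in each cell.

For $1\le k\le k_*$, let $T_k$ be the set of differences between the point of a cell of $\cA_k$ and the point of its parent. It has at most $2^{2^k}$ elements, each of norm $\lesssim2^{-k/2}\gamma_2(T)$. So \eqref{eq:ball} gives
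\[
 \gamma_2(\co T_k)\lesssim2^{k(1/2-1/q)}\gamma_2(T).
\]
A translate of $\co T$ lies in the Minkowski sum $\co T_1+\dots+\co T_{k_*}$, which is the image of the Cartesian product under addition. We apply \eqref{eq:sum} on the product, listing the factors from $k_*$ downward:
\[
 \gamma_2(\co T)\lesssim\gamma_2(T)\sum_{i=1}^{k_*}i\,2^{(k_*+1-i)(1/2-1/q)}\lesssim(\log n)^{1/2-1/q}\,\gamma_2(T).
\]
Together with \eqref{eq:ball} and Theorem~\ref{thm:lower}, this proves our main result.

\begin{theorem}\label{thm:Lq}
Let $2<q<\infty$, and let $X$ be $L_q[0,1]$ or $\ell_q$. There are constants $0<c_q\le C_q<\infty$ such that, for all $n\ge2$,
\begin{align*}
 c_q(\log n)^{1/2-1/q}&\le C_X(n)\le C_q(\log n)^{1/2-1/q},\\
 c_q(\log n)^{1-1/q}&\le U_X(n)\le C_q(\log n)^{1-1/q}.
\end{align*}
\end{theorem}

\section{Conclusion and Future Research}

We determined, up to constant factors, how much the $\gamma_2$ functional of $n$ points in $L_q$ can grow under convex hulls when $2<q<\infty$. We also found the optimal exponent for the class of all spaces of type $2$. Both upper bounds come from potentials that gain value under mixing, and a treeplex shows that their exponents cannot be lowered.

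We leave two questions open. For a general infinite-dimensional space of type $2$ whose cotypes have infimum $q$, our results place $C_X(n)$ between $(\log n)^{1/2-1/q}$ and $(\log n)^{1/2}$. Our proof that the lower end is correct for $L_q$ works coordinate by coordinate, and we do not know whether the conclusion holds in general. That proof also uses Theorem~\ref{thm:hilbert} as a black box. So it does not provide the geometric explanation of the Hilbert space case that is asked for by \citet[Section~2.11]{Talagrand21} and \citet[Section~3.3]{vanHandel18a}. It would be interesting to know whether a different potential in Lemma~\ref{lem:partition} can provide one.

\begin{thebibliography}{99}

\bibitem[Carl(1985)]{Carl85}
B.~Carl. Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Annales de l'Institut Fourier}, 35, 1985.

\bibitem[Cover and Thomas(2006)]{Cover06}
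T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Farina et~al.(2019)]{Farina19}
G.~Farina, C.~Kroer, and T.~Sandholm. Regret circuits: Composability of regret minimizers. In \emph{International Conference on Machine Learning}, 2019. arXiv:1811.02540.

\bibitem[Hoda et~al.(2010)]{Hoda10}
S.~Hoda, A.~Gilpin, J.~Pe\~na, and T.~Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Liu(2025)]{Liu25}
J.~Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

\bibitem[Maurey and Pisier(1976)]{Maurey76}
B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Mathematica}, 58, 1976.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{Pajor86}
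A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the American Mathematical Society}, 97, 1986.

\bibitem[Pisier(1981)]{Pisier81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem[Talagrand(2021)]{Talagrand21}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. Springer, second edition, 2021.

\bibitem[van Handel(2018a)]{vanHandel18a}
R.~van Handel. Chaining, interpolation, and convexity. \emph{Journal of the European Mathematical Society}, 20, 2018. arXiv:1508.05906.

\bibitem[van Handel(2018b)]{vanHandel18b}
R.~van Handel. Chaining, interpolation and convexity II: The contraction principle. \emph{Annals of Probability}, 46, 2018. arXiv:1610.05199.

\bibitem[Yang and Barron(1999)]{Yang99}
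Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

\bibitem[Zhang and Zhao(2026)]{Zhang26}
H.~W.~J. Zhang and C.~Zhao. Convex-hull instability of the $\gamma_2$-functional in $L^p$. arXiv:2609.06614, 2026.

\end{thebibliography}

\end{document}
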